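\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\len}{len}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[Private synthetic data at every scale]{Differentially Private Synthetic Data for Semi-algebraic Queries at Every Scale}
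\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Private synthetic data for continuous attributes have a resolution, and finer resolutions require more records. For intervals on a line this cost is only an iterated logarithm of the domain size. We prove that the same is true in every dimension, for every family of queries defined by polynomial inequalities. This covers halfspaces, tubes around subspaces and polynomial manifolds, and ReLU networks. Given $n$ records from any $N$-point subset of $\R^d$, our $(\e,\delta)$-private algorithm preserves all queries in the family up to
$\tO\big((\e n)^{-1/2}+(\log^*N/(\e n))^{2/3}\big)$,
times a polynomial in $d$ and the complexity of the family. The sample size is nearly linear in $\log^*N$, which is optimal. The main tool is a private optimization method that needs no convexity. It also gives proper agnostic learners for all these families.
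\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A synthetic dataset is meant to stand in for sensitive data in analyses that were not planned when it was published. The protection it should offer is usually expressed as follows.

\begin{definition}[Differential privacy \cite{DR}]
Two datasets of the same size are \emph{neighbors} if they differ in one record. A randomized algorithm $\mathcal M$ is \emph{$(\e,\delta)$-differentially private} (DP) if
\[
\PP\{\mathcal M(\bX)\in S\}\le e^{\e}\,\PP\{\mathcal M(\bX')\in S\}+\delta
\]
for all neighbors $\bX,\bX'$ and all events $S$. The case $\delta=0$ is called \emph{pure} DP.
\end{definition}

For data in $[0,1]^d$, one way to measure utility is the $1$-Wasserstein distance. The optimal rate for $d\ge2$ is $(\e n)^{-1/d}$ \cite{BSV,HVZ}, so the sample size must be exponential in $d$. He, Strohmer, Vershynin and Zhu \cite{HSVZ} used private principal component analysis (PCA) to replace $d$ in the exponent by the dimension of an affine subspace near the data. Nonlinear notions of intrinsic dimension are treated in \cite{Don,He,ZAYA}. All these guarantees are tied to a length scale. They do not say how many records a given classifier accepts, or how many lie in a tube much thinner than the error bound.

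Another way is to require that every set in a family $\cF$ contain almost the same fraction of real and synthetic records. For families such as halfspaces this requirement is affine invariant and involves no length scale. On a domain of $N$ points, the general algorithms \cite{BLR,HR} meet it at a polynomial rate. Their sample size, however, grows as a power of $\log N$, the number of bits in a record. Without privacy, the precision of the data plays no role at all.

On the line this cost is well understood. For thresholds it is $\log^*N$ up to lower-order factors \cite{BNS,BNSV,KLMNS,CLNSS}. In higher dimensions, bounds in terms of $\log^*N$ are known for problems that split along coordinates, and for convex problems such as finding a center point or a separating hyperplane \cite{BMNS,KMST,NTY}. We know of no such bound for synthetic data that preserve all half-planes.

We show that the cost of precision is $\log^*N$ for every semi-algebraic family in every dimension. The other parameters enter polynomially. The leading term of the error decays like $n^{-1/2}$ and does not involve $N$.

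\subsection*{Notation}
We write $\log$ for the binary logarithm, and $\log^*N$ for the number of times $\log$ must be applied to $N$ to reach a value at most $1$. The parameters $\e,\delta,\alpha,\beta,\gamma$ lie in $(0,1)$, and $C$ is an absolute constant. The notation $\tO$ hides fixed powers of the logarithms of the quantities inside it and of $1/\beta$ and $1/\delta$. Here $\log^*N$ counts as one quantity, so \emph{no factor $\log N$ is ever hidden}. The \emph{pattern} of a set $F$ on a tuple $B=(x_1,\dots,x_m)$ is $(\mathbf 1_F(x_i))_{i\le m}$. The set of patterns of a family $\cF$ on $B$ is denoted $\cF|_B$.

\subsection*{Organization of the paper}
Section~\ref{sec:main} states the results, and Section~\ref{sec:comparison} relates them to earlier work. Section~\ref{sec:prelim} lists the published facts that we use. Section~\ref{sec:opt} develops the optimizer, and Section~\ref{sec:net} uses it to construct private nets. The main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:flat} removes the ambient dimension for data on an unknown subspace, and Section~\ref{sec:omin} goes beyond polynomials.

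\subsection{Main results}\label{sec:main}

Fix a public set $\Omega\subset\R^d$ with $N\ge2$ points. A dataset is a tuple $\bX=(X_1,\dots,X_n)\in\Omega^n$, with empirical measure $\mu_\bX$. Nothing is assumed about the position of $\Omega$ or the distribution of the records.

\begin{definition}
A family $\cF=\{F_\theta\subset\R^d:\theta\in\R^p\}$ is \emph{semi-algebraic of format $(p,s,\Delta)$} if the truth of ``$x\in F_\theta$'' is determined by the signs of $s$ fixed real polynomials in $(x,\theta)$ of degree at most $\Delta$. Its \emph{complexity} is $v=p\log(2s\Delta)$.
\end{definition}

Halfspaces have $v=O(d)$, polytopes with $r$ facets have $v=\tO(rd)$, and sets cut out by a quadratic inequality have $v=O(d^2)$. Superlevel sets of a ReLU network with $p$ weights and $u$ units have $v=O(pu)$, because every unit computes a polynomial once the activation pattern is fixed.

Algorithm~\ref{alg:main} has three steps.
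\begin{enumerate}
\item Privately construct a small set $W\subset\R^d$ such that any two queries that agree on $W$ also agree on almost all records.
\item Keep one query for each pattern on $W$ and answer these finitely many queries privately.
\item Output a dataset that fits the answers.
\end{enumerate}
The first step is the new one.

\begin{theorem}\label{thm:main}
Let $\cF$ be a semi-algebraic family of complexity $v$. There is
\begin{equation}\label{eq:main}
n_0=\tO\left(\frac{d^{1/2}v^{3/2}}{\e\alpha^2}+\frac{d^{9/2}v^4\log^*N}{\e\alpha^{3/2}}\right)
\end{equation}
such that the following holds for $n\ge n_0$. Algorithm~\ref{alg:main} is $(\e,\delta)$-DP, and for every $\bX\in\Omega^n$ its output $\bY\in\Omega^n$ satisfies
\begin{equation}\label{eq:accuracy}
\sup_{F\in\cF}|\mu_\bX(F)-\mu_\bY(F)|\le\alpha
\end{equation}
with probability at least $1-\beta$.
\end{theorem}

\begin{algorithm}[ht]
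\caption{Synthetic Data}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\bX\in\Omega^n$, a family $\cF$, parameters $\e,\delta,\alpha,\beta$.
\State \textbf{(Private net)} Run Algorithm~\ref{alg:net} for $\{F\triangle F':F,F'\in\cF\}$ with parameters $\e/2$, $\delta/2$, $\alpha/4$, $\beta/2$. Call the result $W$.
\State \textbf{(Finite reduction)} Let $\cF_0\subset\cF$ contain one set for each pattern on $W$, and let $\pi F\in\cF_0$ have the same pattern as $F$. Let $\Omega_0$ be obtained from $\Omega$ by identifying points that lie in the same members of $\cF_0$.
\State \textbf{(Private answers)} Apply Lemma~\ref{lem:pmw} to $\cF_0$ and the image of $\bX$ in $\Omega_0^n$, with the same four parameters. Call the answers $a(F)$, $F\in\cF_0$.
\State \textbf{Output:} A dataset $\bY\in\Omega^n$ minimizing $\sup_{F\in\cF}|\mu_\bY(F)-a(\pi F)|$.
\end{algorithmic}
\end{algorithm}

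\subsection*{Optimality}
Thresholds on $N$ collinear points already require $n\ge c\log^*N$ when $\e,\alpha,\beta$ are small constants and $\delta\le c/n^2$ \cite{BNSV}. So the dependence on $N$ in \eqref{eq:main} is optimal up to a power of $\log\log^*N$. Under pure DP thresholds require order $\log N$ records (see \cite{BNS,BNSV}), so $\delta>0$ is essential. For halfspaces in $\R^d$, the lower bound of \cite{MN} gives error at least $c_dn^{-1/2-1/(2d)}$ on suitable domains. Hence the exponent $2$ of $1/\alpha$ cannot be reduced by an amount independent of $d$. We do not claim that the powers of $d$ and $v$ are sharp.

\subsection*{Real-valued data and statistics}
Arbitrary data in $[0,1]^d$ can first be rounded to a grid of mesh $\gamma$. This changes $\mu_\bX(F)$ only through records within $\ell^\infty$-distance $\gamma$ of the boundary of $F$, and $\gamma$ enters \eqref{eq:main} only through $\log^*(d/\gamma)$. By integration, \eqref{eq:accuracy} also controls the mean of every $[0,1]$-valued function whose superlevel sets lie in $\cF$. No Lipschitz condition is needed.

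\subsection*{Low-dimensional structure}
The synthetic data inherit approximate low-dimensionality at all scales at once. For an affine subspace $L$, let $\cost_\tau(\bX,L)$ be the integral of $\dist(\cdot,L)^2$ against $\mu_\bX$ after mass $\tau$ farthest from $L$ is discarded.

\begin{corollary}\label{cor:pca}
Let $\cF$ consist of the sets $\{q\le0\}$ with $\deg q\le2$, and suppose \eqref{eq:accuracy} holds with $\alpha<1/2$. For every affine subspace $L$ and every $r\ge0$, the fractions of $\bX$ and $\bY$ within distance $r$ of $L$ differ by at most $\alpha$. If $\widehat L$ minimizes $\cost_\alpha(\bY,\cdot)$ among $d'$-dimensional affine subspaces, then
\[
\cost_{2\alpha}(\bX,\widehat L)\le\sum_{i>d'}\sigma_i ,
\]
where $\sigma_1\ge\dots\ge\sigma_d$ are the eigenvalues of the covariance matrix of $\mu_\bX$.
\end{corollary}

The right-hand side is the error of non-private PCA. No additive term or spectral gap appears; the price is the discarded mass. By Lemma~\ref{lem:qe}, tubes around images of polynomial maps of a given degree also form a semi-algebraic family. So the first assertion extends to such manifolds.

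\subsection*{Private learning}
If one model is wanted rather than a dataset, the optimizer can be used directly. The bound then does not involve $d$.

\begin{theorem}\label{thm:learn}
Let $\cF$ be semi-algebraic with $p$ parameters and complexity $v$. There is $n_0=\tO\big((pv)^{3/2}\log^*N/(\e\alpha)\big)$ and, for $n\ge n_0$, an $(\e,\delta)$-DP algorithm with the following property. Given any $n$ labeled examples in $\Omega\times\{0,1\}$, it outputs a member of $\cF$ whose empirical error is within $\alpha$ of the minimum, with probability at least $1-\beta$.
\end{theorem}

By uniform convergence, this is a proper agnostic learner once $n$ also exceeds $\tO(v/\alpha^2)$.

\subsection*{Running time}
Our results concern the number of records, and we make no claim of efficiency. Two-way marginals on $\{0,1\}^d$ are halfspace queries. If one-way functions exist, \eqref{eq:accuracy} therefore cannot be achieved privately in time polynomial in $d$, even for some constant $\alpha$ \cite{UV}.

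\subsection{Comparison to previous results}\label{sec:comparison}

\subsection*{Private synthetic data}
Wasserstein bounds \cite{BSV,HVZ,HSVZ,Don,FMST,He,ZAYA} cover all Lipschitz statistics, and many hold under pure DP in polynomial time. They neither imply Theorem~\ref{thm:main} nor follow from it. For counting queries, the bounds of \cite{BLR,HR} are polynomial in $\log N$. Bounds through the Littlestone dimension \cite{BLM,GGKM} do not help here, since that dimension is already of order $\log N$ for thresholds. Bassily et al.~\cite{BCMNUW} removed the dependence on $N$ by assuming a \emph{public} sample from the same distribution. Steps (2) and (3) follow their reduction. We show how to manufacture a substitute for the public sample from private data.

\subsection*{Private optimization}
Beimel, Nissim and Stemmer \cite{BNS} optimized quasi-concave functions of one variable at cost $2^{O(\log^*N)}$. Applying this one coordinate at a time, Beimel et al.~\cite{BMNS} found center points, and Kaplan et al.~\cite{KMST} learned halfspaces from $\tO(d^{2.5}2^{O(\log^*N)})$ realizable examples. Nissim, Tsfadia and Yan \cite{NTY} obtained $\tO(d^{5.5}\log^*N)$ by taking a private interior point of the optima of random blocks of data. For halfspaces Theorem~\ref{thm:learn} gives $\tO(d^3\log^*N)$.

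We borrow the coordinatewise search and the random blocks from these papers. Their analyses need a point between two good solutions to be good, which fails for non-convex objectives. We use the interior point only to split the search interval, and then choose a side privately. The splitting rule is a median of medians, as in prune-and-search algorithms \cite{BFPRT,Meg}.

\subsection*{General classes}
Private learning requires at least the VC dimension and the iterated logarithm of the Littlestone dimension \cite{ABLMM}. It is natural to ask whether a polynomial in these two quantities suffices, and Yan \cite{Yan} proved this for VC dimension one. Theorems~\ref{thm:main} and~\ref{thm:learn} give bounds of this type for semi-algebraic families, in terms of $d$, $v$ and $\log^*N$. They do not settle the question for arbitrary classes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}

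Post-processing preserves privacy. We also use the following four results.

\begin{lemma}[Composition {\cite[Section 3.5]{DR}}]\label{lem:comp}
Under adaptive composition the privacy parameters add. Moreover, $r$ adaptively chosen steps, each $\big(\e/\sqrt{8r\ln(2/\delta)},\,\delta/(2r)\big)$-DP, are together $(\e,\delta)$-DP.
\end{lemma}

\begin{lemma}[Sampling {\cite[Lemma 4.14]{BNSV}}]\label{lem:sample}
Suppose an algorithm on $u$ records is $(1,\delta)$-DP and $n\ge12u$. Running it on $u$ independent samples from $\mu_\bX$ is $(6u/n,\delta)$-DP as a function of $\bX\in\Omega^n$.
\end{lemma}

\begin{lemma}[Interior points \cite{CLNSS}]\label{lem:ip}
For each finite $D\subset\R$ there are $t_0=\tO(1+\log^*|D|)$ and a $(1,\delta)$-DP algorithm from $D^{t_0}$ to $D$ whose output lies between the smallest and largest input with probability at least $1-\beta$.
\end{lemma}

\begin{lemma}[Multiplicative weights \cite{HR}]\label{lem:pmw}
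Let $\cF_0$ be a family of subsets of a finite set $\Omega_0$. There is an $(\e,\delta)$-DP algorithm that, with probability at least $1-\beta$, estimates $\mu_\bX(F)$ within $\alpha$ for all $F\in\cF_0$, once $n$ exceeds $\tO\big(\sqrt{\log(2|\Omega_0|)}\,\log(2|\cF_0|)/(\e\alpha^2)\big)$.
\end{lemma}

\subsection{Semi-algebraic sets and nets}

A \emph{cell} of a list of polynomials is a connected component of a set on which each of them has a prescribed sign in $\{-,0,+\}$.

\begin{lemma}[{\cite[Theorem 7.30]{BPR}}]\label{lem:cells}
Any $S$ polynomials of degree at most $\Delta$ in $k$ variables have at most $(2S\Delta)^{Ck}$ cells.
\end{lemma}

In particular, a family of format $(p,s,\Delta)$ has at most $(2ms\Delta)^{Cp}$ patterns on $m$ points.

\begin{lemma}[Quantifier elimination {\cite[Theorem 14.16]{BPR}}]\label{lem:qe}
Suppose $A\subset\R^p\times\R^d$ is determined by the signs of $S$ polynomials of degree at most $\Delta$. Its projection to $\R^d$ is determined by the signs of at most $(2S\Delta)^{Cpd}$ polynomials of degree at most $(2S\Delta)^{Cp}$.
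\end{lemma}

A set $W$ is an \emph{$\alpha$-net} for a family $\cR$ and a probability measure $\mu$ if it meets every $R\in\cR$ with $\mu(R)>\alpha$. We do not require $W$ to lie in the support of $\mu$.

\begin{lemma}[\cite{BEHW}]\label{lem:epsnet}
Let $\cR$ be a family on a finite set, with at most $\Pi$ patterns on any $2m$ points, where $m\ge8/\alpha$. Then $m$ independent samples from $\mu$ fail to be an $\alpha$-net with probability at most $2\Pi\,2^{-\alpha m/2}$.
\end{lemma}

\section{Private optimization without convexity}\label{sec:opt}

In this section $\Omega$ may be any set of size $N$. Fix $g:\R^k\times\Omega^w\to\{0,1\}$ and write $\mu=\mu_\bX$. We want to maximize
\[
G(y)=\E_{Z\sim\mu^{\otimes w}}\,g(y,Z),\qquad y\in\R^k .
\]
The function $G$ takes finitely many values. Replacing one record changes each $G(y)$ by at most $w/n$.

\subsection{Tame objectives}

A \emph{block} is a tuple $B=(Z_1,\dots,Z_m)$ of elements of $\Omega^w$. The \emph{$B$-pattern} of $y$ is $(g(y,Z_i))_{i\le m}$. For $a\in\R^{j-1}$ and $x\in\R$, let $\Pi_B(a,x)$ be the set of $B$-patterns of the points in $\{a\}\times\{x\}\times\R^{k-j}$.

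\begin{definition}
Let $\Lambda\ge1$. The function $g$ is \emph{$\Lambda$-tame} if, for every $m\ge1$ and every block $B$ of length $m$:
\begin{enumerate}
\item at most $(2m)^\Lambda$ different $B$-patterns occur;
\item for all $j\le k$ and $a\in\R^{j-1}$ there is a set $T_B(a)\subset\R$ of fewer than $(2m)^\Lambda$ \emph{breakpoints}, such that $\Pi_B(a,\cdot)$ is constant on each interval disjoint from $T_B(a)$.
\end{enumerate}
\end{definition}

The sets $T_B(a)$ are fixed once and for all, independently of $\bX$.

\begin{lemma}\label{lem:tame}
Suppose that for each $Z$ the function $g(\cdot,Z)$ is determined by the signs of $S$ polynomials of degree at most $\Delta$. Then $g$ is $\Lambda$-tame with $\Lambda=O(k\log(2S\Delta))$.
\end{lemma}

\begin{proof}
The $B$-pattern is constant on each cell of the $mS$ polynomials belonging to $B$, so Lemma~\ref{lem:cells} gives (1). For (2), restrict these polynomials to $\{a\}\times\R^{k-j+1}$. Each of their at most $(2mS\Delta)^{Ck}$ cells projects to an interval in coordinate $j$. Let $T_B(a)$ be the set of finite endpoints of these intervals. An interval that avoids $T_B(a)$ is contained in or disjoint from each projection.
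\end{proof}

\subsection{The algorithm}

We need approximate medians. The reduction to interior points is the one in \cite{BNSV}.

\begin{lemma}\label{lem:median}
For each finite $D\subset\R$ there are $t=\tO(1+\log^*|D|)$ and a $(1,\delta)$-DP algorithm from $D^t$ to $D$ with the following property. Given independent samples from a law $\nu$ on $D$, with probability at least $1-\beta$ it returns $z$ with $\nu((-\infty,z])\ge1/4$ and $\nu([z,\infty))\ge1/4$.
\end{lemma}

\begin{proof}
Enlarge $t_0$ in Lemma~\ref{lem:ip} so that $t_0\ge C\log(2/\beta)$, and put $t=3t_0$. Sort the inputs, shuffle the middle $t_0$ of them, and compute a private interior point of these with failure probability $\beta/2$. Replacing one input changes the middle multiset in at most one element, which proves privacy. On success, a third of the sample lies weakly on each side of $z$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\beta/2$ all half-lines have empirical measure within $1/12$ of their $\nu$-measure.
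\end{proof}

For a target error $\gamma$, put $\eta=\gamma/(2k)$. Choose $m=\tO(\Lambda/\eta)$ such that $m\ge8/\eta$ and
\begin{equation}\label{eq:m}
2(4m)^{2\Lambda}2^{-\eta m/2}<1/8 .
\end{equation}
Set
\[
\rho=8\lceil\Lambda\log(2m)\rceil,\qquad r=k\rho,\qquad b=\frac{\gamma}{4r\ln(6r/\beta)} .
\]
Fix a point $c(I)$ in each nonempty interval $I$. A \emph{median} of a set of $u\ge1$ numbers is an element, chosen by a fixed rule, with at most $\lfloor u/2\rfloor$ elements strictly on either side. A \emph{random block} consists of $m$ independent samples from $\mu^{\otimes w}$. For $a\in\R^{j-1}$ put
\[
Q_a(I)=\max\{G(y):y\in\{a\}\times I\times\R^{k-j}\}.
\]

\begin{algorithm}[ht]
\caption{Private Prune and Search}\label{alg:opt}
\begin{algorithmic}
\State \textbf{Input:} $\bX\in\Omega^n$, a $\Lambda$-tame function $g$, parameters $\e,\delta,\gamma,\beta$.
\For{$j=1,\dots,k$}
\State Set $a=(y_1,\dots,y_{j-1})$ and $I=\R$.
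\For{$\rho$ rounds, stopping early if $I$ is a single point}
\State \textbf{(Block medians)} For every possible block $B$ of length $m$, let $\xi_B$ be the median of $T_B(a)\cap I$, or $c(I)$ if this set is empty. Let $D\subset I$ be the set of all these values.
\State \textbf{(Split)} Apply Lemma~\ref{lem:median}, with parameters $\delta/(4r)$ and $\beta/(2r)$, to the values $\xi_B$ of fresh random blocks. Call the result $z$.
\State \textbf{(Select)} For $J=I\cap(-\infty,z)$, $J=\{z\}$ and $J=I\cap(z,\infty)$, add independent Laplace noise of scale $b$ to $Q_a(J)$. Replace $I$ by the $J$ with the largest noisy value.
\EndFor
\State Set $y_j=c(I)$.
\EndFor
\State \textbf{Output:} $y=(y_1,\dots,y_k)$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and accuracy}

\begin{theorem}\label{thm:opt}
There is $n_0=\tO\big(w(k\Lambda)^{3/2}\log^*N/(\e\gamma)\big)$ such that, for $n\ge n_0$, Algorithm~\ref{alg:opt} is $(\e,\delta)$-DP and its output satisfies $G(y)\ge\max G-\gamma$ with probability at least $1-\beta$.
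\end{theorem}

\begin{proof}
\emph{Privacy.} Condition on the outputs of the earlier steps. They determine $a$, $I$, the map $B\mapsto\xi_B$ and the set $D$. There are $N^{mw}$ possible blocks, so
\[
\log^*|D|\le\log^*N+\log^*(mw)+O(1).
\]
Let $t$ be the largest number of blocks that Lemma~\ref{lem:median} uses for such a set $D$. A split reads at most $tmw$ independent samples from $\mu$, and each sample affects one value $\xi_B$. By Lemma~\ref{lem:sample} the split is $(6tmw/n,\delta/(4r))$-DP when $n\ge12tmw$. Each $Q_a(J)$ changes by at most $w/n$ between neighbors, so a selection is $(3w/(bn),0)$-DP. There are at most $2r$ steps. Lemma~\ref{lem:comp} gives $(\e,\delta)$-DP as soon as
\[
n\ge\frac{\sqrt{16r\ln(2/\delta)}}{\e}\,\max\Big\{6tmw,\frac{3w}{b}\Big\}.
\]
This has the stated form, because $r=\tO(k\Lambda)$ and both $m$ and $1/b$ are $\tO(k\Lambda/\gamma)$.

\emph{Accuracy.} With probability at least $1-\beta$, all splits succeed and all Laplace variables are at most $b\ln(6r/\beta)$ in absolute value. We work on this event. The three sets $J$ partition $I$, so each selection lowers $Q_a(I)$ by at most $\gamma/(2r)$. All selections together lose at most $\gamma/2$. It remains to prove that, for each $j$, the final interval satisfies
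\begin{equation}\label{eq:flat}
Q_a(\{c(I)\})\ge Q_a(I)-\eta .
\end{equation}
These $k$ losses add up to at most $\gamma/2$.

We may assume that the final interval is not a point, so that all $\rho$ rounds were run. Let $\len(u)=\lceil\log(u+1)\rceil$ be the number of binary digits of $u$. For a random block $B$ define
\[
q(I)=\PP\{T_B(a)\cap I=\emptyset\},\qquad \psi(I)=\E\len\big(|T_B(a)\cap I|\big).
\]
As $I$ shrinks, $q$ cannot decrease. Initially $\psi\le\rho/8$.

Consider a round that starts with $q(I)<1/8$, and suppose it keeps the right part of $I$. With probability at least $1/4-1/8$, a random block has a breakpoint in $I$ and satisfies $\xi_B\le z$. For such a block the number $u$ of breakpoints in the interval falls to at most $\lfloor u/2\rfloor$, so $\len(u)$ falls by at least one. No block gains breakpoints. Thus $\psi$ drops by at least $1/8$. The same holds if the left part is kept. If this happens in all $\rho$ rounds, then $\psi=0$ and $q=1$ at the end. In every case the final interval has $q(I)\ge1/8$.

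Call $B$ \emph{good} if any $y,y'$ with the same $B$-pattern satisfy $|G(y)-G(y')|\le\eta$. Apply Lemma~\ref{lem:epsnet} to the sets $\{Z:g(y,Z)\ne g(y',Z)\}$. By tameness and \eqref{eq:m}, a random block is good with probability greater than $7/8$. Hence some good block $B$ has no breakpoint in the final interval $I$.

Let $y^\circ$ attain $Q_a(I)$. Since $\Pi_B(a,\cdot)$ is constant on $I$, some point of $\{a\}\times\{c(I)\}\times\R^{k-j}$ has the same $B$-pattern as $y^\circ$. Its value is at least $G(y^\circ)-\eta$. This proves \eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Use the domain $\Omega\times\{0,1\}$, with $w=1$ and $k=p$. Let $g(\theta,Z)=1$ when $F_\theta$ labels the example $Z$ correctly. By Lemma~\ref{lem:tame}, $g$ is $O(v)$-tame. Apply Theorem~\ref{thm:opt} with $\gamma=\alpha$.
\end{proof}

\section{Private nets}\label{sec:net}

Let $\cR=\{R_\theta\}$ be a semi-algebraic family on $\R^d$ of format $(p,s,\Delta)$ and complexity $v$. We build an $\alpha$-net for $\cR$ and $\mu=\mu_\bX$ one point at a time. A greedy argument that counts the sets not yet hit would take a number of steps proportional to $\log N$. We count their patterns on a random sample instead.

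\subsection{A weighted pattern count}

Choose an integer $V\ge1$ such that, with
\[
K=1536V,\qquad \ell=\lceil2K/\alpha\rceil,
\]
the family $\cR$ has at most $2^V$ patterns on any $\ell+1$ points. By Lemma~\ref{lem:cells} we may take $V=O(v\log(2v/\alpha))$.

A pattern $\sigma$ with $|\sigma|$ ones gets the weight $\omega(\sigma)=2^{\min\{|\sigma|,K\}}$. For $\cA\subset\cR$ and a tuple $B$ of points, define
\[
P_\cA(B)=\sum_{\sigma\in\cA|_B}\omega(\sigma).
\]
An \emph{edge} of $\cA|_B$ is a pair of patterns that differ in exactly one coordinate. Its weight is the smaller of their weights. We write $B^{-i}$ for $B$ without its $i$th entry. The first part of the next lemma is a form of the one-inclusion graph bound \cite{HLW}.

\begin{lemma}\label{lem:influence}
Let $\cA\subset\cR$, let $P=P_\cA$, and let $B$ have length at most $\ell+1$.
\begin{enumerate}
\item The edges of $\cA|_B$ have total weight at most $VP(B)$.
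\item $P(B^{-i})\le P(B)\le3P(B^{-i})$ for every $i$.
\item $\sum_i\big(P(B)-P(B^{-i})\big)\le(K+V)P(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonempty subset of the cube in which all degrees are at least $j$ has at least $2^j$ vertices. To see this, split along a nonconstant coordinate and use induction on $j$. So every nonempty subset of $\cA|_B$ has a vertex of degree at most $V$. Remove such vertices one at a time, and charge each edge to the endpoint removed first. This gives (1).

A pattern $\tau$ on $B^{-i}$ extends to $B$ by a zero, by a one, or in both ways. The first extension has weight $\omega(\tau)$, and the second has weight $\omega(\tau)$ or $2\omega(\tau)$. This gives (2). It also shows that $P(B)-P(B^{-i})$ equals the total weight of the edges in direction $i$ plus
\[
\sum_{\sigma\in\cA|_B:\ \sigma_i=1}\big(\omega(\sigma)-\omega(\sigma^{-i})\big).
\]
A pattern $\sigma$ contributes here only if $|\sigma|\le K$. Its contributions over all $i$ therefore sum to at most $K\omega(\sigma)$. Together with (1), this gives (3).
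\end{proof}

The count $P_\cA(B)$ need not concentrate for random $B$, so we average it. Put $h=130(K+V)$ and $w=\ell h$, and view $Z\in\Omega^w$ as an array with $\ell$ rows and $h$ columns. For a function $f$ of $\ell$-tuples define
\[
f^*(Z)=h^{-\ell}\sum_{j_1,\dots,j_\ell=1}^hf(Z_{1,j_1},\dots,Z_{\ell,j_\ell}),
\qquad \overline f=\E_{B\sim\mu^{\otimes\ell}}f(B).
\]
If $Z\sim\mu^{\otimes w}$, then $\E f^*(Z)=\overline f$.

\begin{lemma}\label{lem:conc}
For every $\cA\subset\cR$ we have $\PP\{|P_\cA^*(Z)-\overline P_\cA|>\overline P_\cA/2\}\le1/16$.
\end{lemma}

\begin{proof}
Write $P=P_\cA$ and $P_i(B)=P(B^{-i})$. The variable $P_i^*$ does not depend on row $i$. Condition on the other rows. By Lemma~\ref{lem:influence}(2), $P^*-P_i^*$ is an average of $h$ independent, identically distributed variables with values in $[0,2P_i^*]$. The variance over row $i$ therefore satisfies
\[
\Var_i(P^*)\le\frac2h\,P_i^*\,\E_i[P^*-P_i^*]\le\frac2h\,\E_i\big[P^*(P^*-P_i^*)\big].
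\]
The Efron--Stein inequality and Lemma~\ref{lem:influence}(3) give
\[
\Var(P^*)\le\frac{2(K+V)}{h}\,\E[(P^*)^2]=\frac1{65}\big(\Var(P^*)+\overline P^{\,2}\big).
\]
Hence $\Var(P^*)\le\overline P^{\,2}/64$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Adding one point}

Fix $\cA\subset\cR$ and write $P=P_\cA$. For $y\in\R^d$, let $\cA_y$ consist of the members of $\cA$ that miss $y$. The weight removed by $y$ is $D_y=P-P_{\cA_y}\ge0$. Define
\begin{equation}\label{eq:g}
g_\cA(y,Z)=\mathbf 1\Big\{D_y^*(Z)\ge\frac{\alpha}{400}P^*(Z)\Big\},\qquad G_\cA(y)=\E g_\cA(y,Z).
\end{equation}
The function $g_\cA$ does not depend on $\bX$. The next lemma shows that it is enough to maximize $G_\cA$ up to a constant error.

\begin{lemma}\label{lem:step}
Suppose that $\mu(R)>\alpha$ for some $R\in\cA$. Then:
\begin{enumerate}
\item $\overline P\ge2^{K-1}$;
\item $G_\cA(y)\ge3/4$ for some $y$;
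\item every $y\in\R^d$ with $G_\cA(y)\ge1/2$ satisfies $\overline P_{\cA_y}\le(1-\alpha/2000)\overline P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The number of entries of $B\sim\mu^{\otimes\ell}$ that lie in $R$ is binomial with mean at least $2K$. By Chebyshev's inequality it is at least $K$ with probability at least $1/2$. On that event $P(B)\ge2^K$.

(2) Let $H_y=P_{\cA\setminus\cA_y}$. Let $C_y(B)$ be the total weight of the patterns on $B$ that are realized in $\cA$ both by a set containing $y$ and by a set missing $y$. Then
\begin{equation}\label{eq:D}
D_y=H_y-C_y .
\end{equation}
Draw $y\sim\mu$ independently of $B$. The entries of $B'=(B,y)$ are exchangeable.

The quantity $C_y(B)$ is the total weight of the edges of $\cA|_{B'}$ in the last direction. By exchangeability and Lemma~\ref{lem:influence},
\begin{equation}\label{eq:C}
\E_y\overline C_y\le\frac{V}{\ell+1}\E P(B')\le\frac{3V}{\ell+1}\,\overline P .
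\end{equation}
Next, $H_y(B)$ is at least half the total weight of the patterns in $\cA|_{B'}$ that end with a one. So
\[
\E_y\overline H_y\ge\frac1{2(\ell+1)}\,\E\sum_{\sigma\in\cA|_{B'}}|\sigma|\,\omega(\sigma).
\]
Patterns with $|\sigma|<K/2$ have total weight at most $2^{V+K/2}\le2^{K-2}\le\overline P/2$, while $\E P(B')\ge\overline P$. Therefore
\begin{equation}\label{eq:H}
\E_y\overline H_y\ge\frac{K}{8(\ell+1)}\,\overline P .
\end{equation}
Since $96V=K/16$ and $\ell+1\le4K/\alpha$, inequalities \eqref{eq:C} and \eqref{eq:H} give a point $y$ with
\[
\overline H_y-32\,\overline C_y\ge\frac{K}{16(\ell+1)}\,\overline P\ge\frac{\alpha}{64}\,\overline P .
\]
Fix this $y$. Apply Lemma~\ref{lem:conc} to $\cA\setminus\cA_y$ and to $\cA$, and Markov's inequality to $C_y^*$. With probability at least $1-\frac1{16}-\frac1{16}-\frac18=\frac34$,
\[
H_y^*\ge\tfrac12\overline H_y,\qquad P^*\le\tfrac32\overline P,\qquad C_y^*\le8\overline C_y\le\tfrac14\overline H_y .
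\]
On this event \eqref{eq:D} yields $D_y^*\ge\overline H_y/4\ge\alpha\overline P/256\ge\alpha P^*/384$.

(3) With probability at least $\frac12-\frac1{16}$ we have both $g_\cA(y,Z)=1$ and $P^*\ge\overline P/2$. As $D_y^*\ge0$,
\[
\overline D_y=\E D_y^*\ge\frac7{16}\cdot\frac{\alpha}{800}\,\overline P\ge\frac{\alpha}{2000}\,\overline P .\qedhere
\]
\end{proof}

\subsection{Building the net}

Put $M=\lceil2000(V+1)/\alpha\rceil$.

\begin{algorithm}[ht]
\caption{Private Net}\label{alg:net}
\begin{algorithmic}
\State \textbf{Input:} $\bX\in\Omega^n$, a family $\cR$, parameters $\e,\delta,\alpha,\beta$. Start with $W=\emptyset$.
\For{$M$ steps}
\State \textbf{(Remaining sets)} Let $\cA=\{R\in\cR:R\cap W=\emptyset\}$.
\State \textbf{(New point)} Run Algorithm~\ref{alg:opt} for $g_\cA$ with error $1/4$, failure probability $\beta/M$, and privacy parameters $\e/\sqrt{8M\ln(2/\delta)}$ and $\delta/(2M)$. Add its output to $W$.
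\EndFor
\State \textbf{Output:} $W$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:net}
There is $n_0=\tO\big(d^{9/2}v^4\log^*N/(\e\alpha^{3/2})\big)$ such that, for $n\ge n_0$, Algorithm~\ref{alg:net} is $(\e,\delta)$-DP. Its output has at most $M=\tO(v/\alpha)$ points, and is an $\alpha$-net for $\cR$ and $\mu_\bX$ with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
We first check that $g_\cA$ is tame, uniformly over all $W$ with $|W|\le M$. For fixed $Z$, the value $g_\cA(y,Z)$ depends on $y$ only through the set of patterns $\cA_y|_Z$. A pattern $\sigma\in\cR|_Z$ belongs to that set exactly when $y$ lies in
\begin{equation}\label{eq:U}
U_\sigma=\{y:\text{ some }R_\theta\text{ misses }W\cup\{y\}\text{ and has pattern }\sigma\text{ on }Z\}.
\end{equation}
This is the projection of a subset of $\R^p\times\R^d$ determined by at most $S=s(M+w+1)$ polynomials. There are at most $(2S\Delta)^{Cp}$ patterns $\sigma$. By Lemma~\ref{lem:qe}, $g_\cA(\cdot,Z)$ is determined by the signs of $(2S\Delta)^{O(pd)}$ polynomials of degree $(2S\Delta)^{O(p)}$. By Lemma~\ref{lem:tame}, $g_\cA$ is $\Lambda$-tame with
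\[
\Lambda=O\big(d^2p\log(2S\Delta)\big)=O\big(d^2v\log(M+w)\big).
\]
Apply Theorem~\ref{thm:opt} with $k=d$, $\gamma=1/4$ and $w=\tO(v^2/\alpha)$. Each step has the required privacy and accuracy once $n$ exceeds
\begin{equation}\label{eq:netcost}
\tO\left(\frac{w\sqrt M\,(d\Lambda)^{3/2}\log^*N}{\e}\right)
=\tO\left(\frac{d^{9/2}v^4\log^*N}{\e\alpha^{3/2}}\right).
\end{equation}
Privacy of the whole algorithm follows from Lemma~\ref{lem:comp}.

With probability at least $1-\beta$ all $M$ optimizations succeed. Suppose that on this event the final $W$ misses some $R\in\cR$ with $\mu(R)>\alpha$. Then $R\in\cA$ throughout, so Lemma~\ref{lem:step} applies at every step. By its parts (2) and (3), each step multiplies $\overline P_\cA$ by at most $1-\alpha/2000$. Initially $\overline P_\cA\le2^{V+K}$, so at the end
\[
\overline P_\cA\le2^{V+K}e^{-(V+1)}<2^{K-1}.
\]
This contradicts part (1).
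\end{proof}

\section{Privacy and accuracy of Algorithm~\ref{alg:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The symmetric differences $F\triangle F'$ form a family of format $(2p,2s,\Delta)$. Its complexity is at most $4v$, so Proposition~\ref{prop:net} applies when $n$ exceeds the second term of \eqref{eq:main}.

\emph{Privacy.} The set $W$ is $(\e/2,\delta/2)$-DP. It determines $\cF_0$, $\pi$ and $\Omega_0$. The map $\Omega\to\Omega_0$ sends neighbors to neighbors, so given $W$ the answers are $(\e/2,\delta/2)$-DP. The output is a function of $W$ and the answers.

\emph{Accuracy.} Apply Lemma~\ref{lem:cells} first in the variables $\theta$ and then in the variables $x$. This gives
\[
\log|\cF_0|\le Cp\log(2|W|s\Delta),\qquad \log|\Omega_0|\le Cd\log(2|\cF_0|s\Delta).
\]
Up to a factor $O(\log(2v/\alpha))$, these bounds are $v$ and $dv$. So the first term of \eqref{eq:main} suffices for Lemma~\ref{lem:pmw}.

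With probability at least $1-\beta$, the set $W$ is an $(\alpha/4)$-net and all answers have error at most $\alpha/4$. For each $F\in\cF$ the set $F\triangle\pi F$ misses $W$, so it has measure at most $\alpha/4$. Hence
\[
\sup_{F\in\cF}|\mu_\bX(F)-a(\pi F)|\le\alpha/2 .
\]
The dataset $\bX$ is a competitor in the final minimization, so the same bound holds for $\bY$. The triangle inequality gives \eqref{eq:accuracy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pca}]
The set $\{x:\dist(x,L)^2\le r^2\}$ belongs to $\cF$, which proves the first assertion. Let $\phi_\bX$ and $\phi_\bY$ be the quantile functions of $\dist(\cdot,L)^2$ under the two empirical measures. The first assertion gives $\phi_\bX(u)\le\phi_\bY(u+\alpha)$ for $0<u\le1-\alpha$, and the same with $\bX$ and $\bY$ exchanged. Since $\cost_\tau(\bX,L)=\int_0^{1-\tau}\phi_\bX$, every $L$ satisfies
\[
\cost_{2\alpha}(\bX,L)\le\cost_\alpha(\bY,L)\le\cost_0(\bX,L).
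\]
Use the left inequality for $\widehat L$. Use the right one for the principal $d'$-dimensional affine subspace of $\bX$, whose untrimmed cost is $\sum_{i>d'}\sigma_i$.
\end{proof}

\section{Data on an unknown affine subspace}\label{sec:flat}

We return to the setting of \cite{HSVZ}, in which the records lie on an unknown affine subspace of small dimension. The ambient dimension then enters only through $\log^*N$.

\begin{theorem}\label{thm:flat}
Let $\cF$ consist of the sets $\{q\le0\}\subset\R^d$ with $\deg q\le\Delta$, and let $1\le d'\le d$. Define $n_0$ by \eqref{eq:main}, with $d$ replaced by $d'$ and $v$ by $\binom{d'+\Delta}{\Delta}$. For $n\ge n_0$ there is an algorithm that is $(\e,\delta)$-DP on all of $\Omega^n$ and satisfies \eqref{eq:accuracy} with probability at least $1-\beta$ whenever $\bX$ lies on a $d'$-dimensional affine subspace.
\end{theorem}

Exact private recovery of subspaces was studied in \cite{SS,KMMST}. We include a short proof of the version that we need.

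\begin{lemma}\label{lem:flat}
There is an $(\e,\delta)$-DP algorithm that outputs the affine hull $L$ of at most $d'+1$ points of $\Omega$, with the following property. If $\bX$ lies on a $d'$-dimensional affine subspace, then with probability at least $1-\beta$ all but $\tO(d'^2\log(2n)/\e)$ records lie in $L$.
\end{lemma}

\begin{proof}
Let $\mathcal L(\bX)$ be the set of affine hulls of at most $d'+1$ records, including the empty set, which has dimension $-1$. It has at most $(n+1)^{d'+1}$ members. Put
\[
\zeta=\min\{\delta,\beta,\e/4\},\qquad
\lambda=1+\frac4\e\ln\frac{(n+1)^{d'+1}}{\zeta},\qquad
u(L)=n\mu_\bX(L)-\lambda\dim L .
\]
Choose $L\in\mathcal L(\bX)$ with probability proportional to $\exp(\e u(L)/4)$.

Let $\bX'$ be a neighbor of $\bX$, and let $\mathcal C=\mathcal L(\bX)\cap\mathcal L(\bX')$. If $L\in\mathcal L(\bX)\setminus\mathcal C$, then the unchanged records in $L$ span a proper affine subspace $L^-\in\mathcal L(\bX)$ of $L$, and $u(L^-)\ge u(L)+\lambda-1$. A union bound shows that the output lies outside $\mathcal C$ with probability at most $\zeta$. The same holds for $\bX'$. Conditioned on $\mathcal C$, the two output laws agree within a factor $e^{\e/2}$. Since $e^{\e/2}/(1-\zeta)\le e^\e$, the algorithm is $(\e,\delta)$-DP.

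Under the hypothesis, the affine hull of $\bX$ has score at least $n-\lambda d'$. With probability at least $1-\zeta$ the output has score at least $n-\lambda(d'+1)$. It then contains at least $n-\lambda(d'+2)$ records.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Apply Lemma~\ref{lem:flat} with parameters $\e/2,\delta/2,\beta/2$. For $n\ge n_0$, on success $L$ misses at most $\alpha n/2$ records. If $L$ is empty, output a fixed dataset. If it is a point, output $n$ copies of that point. Otherwise replace each record outside $L$ by a fixed point of $\Omega\cap L$. For fixed $L$ this sends neighbors to neighbors, and on success it changes each query by at most $\alpha/2$.

In affine coordinates on $L$, the members of $\cF$ are defined by polynomials of degree at most $\Delta$ in at most $d'$ variables. They form a family of format $\big(\binom{d'+\Delta}{\Delta},1,\Delta+1\big)$. Apply Theorem~\ref{thm:main} on $\Omega\cap L$ with parameters $\e/2,\delta/2,\alpha/2,\beta/2$.
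\end{proof}

\section{Beyond polynomial inequalities}\label{sec:omin}

Polynomials were used only to count patterns and breakpoints. Such counts are available for every family definable in an o-minimal expansion of the real field \cite{vdD}. By Wilkie's theorem \cite{Wil}, this includes families defined with polynomials and the exponential function, such as the superlevel sets of a fixed network with sigmoid or softmax units.

\begin{theorem}\label{thm:omin}
Let $\cF=\{F_\theta\subset\R^d:\theta\in\R^p\}$ be definable in an o-minimal expansion of the real field. Then Theorem~\ref{thm:main} holds with
\[
n_0=C_\cF\cdot\tO\left(\frac1{\e\alpha^2}+\frac{\log^*N}{\e\alpha^{3/2}}\right),
\]
where $C_\cF$ depends only on $\cF$, and in particular not on $\Omega$.
\end{theorem}

We use two facts about definable families in such a structure.
\begin{enumerate}
\item[(a)] The members of a definable family of subsets of $\R$ are unions of a bounded number of points and intervals \cite[Chapter 3]{vdD}.
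\item[(b)] For each definable family $\mathcal E$ on $\R^k$ there are a definable family $\mathcal G$ and a constant $A$ with the following property. Given $m$ members of $\mathcal E$, one can cover $\R^k$ by at most $(2m)^A$ members of $\mathcal G$, each contained in or disjoint from each of the given sets. This is \cite[Theorem 21]{CS}, which applies because o-minimal structures are distal \cite{Sim}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:omin}]
Constants in this proof depend on $\cF$. Let $\cR=\{R_\theta\}$ be the family of symmetric differences. By (b), all pattern counts used above are polynomial in the number of points or sets involved. So $V$, $\log|\cF_0|$ and $\log|\Omega_0|$ are $O(\log(2/\alpha))$, and $w$ and $M$ are $\tO(1/\alpha)$. By the left side of \eqref{eq:netcost} and Section~\ref{sec:proof}, it suffices to prove that $g_\cA$ is $O(\log(M+w))$-tame.

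Fix $W$ and $Z$. Apply (b) to the sets $\{\theta:x\in R_\theta\}$, where $x$ runs over $W$ and the entries of $Z$. This covers the parameter space by $(M+w)^{O(1)}$ sets $\Gamma$ from a fixed definable family. Each set $U_\sigma$ in \eqref{eq:U} is a union of some of the sets
\[
U_\Gamma=\{y:\ y\notin R_\theta\text{ for some }\theta\in\Gamma\}.
\]
The sets $U_\Gamma$ also belong to a fixed definable family.

A block of length $m$ gives $m(M+w)^{O(1)}$ such sets. By (b) again, $\R^d$ is covered by $(m(M+w))^{O(1)}$ members of a fixed definable family, and the block pattern of $g_\cA$ is constant on each of them. Fix the first $j-1$ coordinates in one of these members and project to coordinate $j$. By (a), the result has a bounded number of boundary points. Take all these points as breakpoints. Both conditions of tameness follow.
\end{proof}

\section{Conclusion}

For semi-algebraic and, more generally, o-minimal families, private synthetic data can be accurate at all scales simultaneously. The precision of the records costs only an iterated logarithm, as it does on the line. Convexity is not needed, either for synthetic data or for learning.

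Several questions remain. The powers of $d$ and $v$ in \eqref{eq:main} are unlikely to be optimal, and the term $\log^*N/\alpha^{3/2}$ may be reducible to $\log^*N/\alpha$. It would be useful to have a fast implementation in fixed dimension. Finally, our optimizer relies on coordinates along which patterns change only a few times. We do not know whether bounded VC dimension alone gives the same dependence on $N$.

\end{document}
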